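# A Short Proof of the Variance Theorem for Re-randomized Densification

Claude

*Autonomous unpublished manuscript*

## Abstract

One permutation hashing estimates the Jaccard similarity from the bins of a single random permutation, and densification supplies samples for the empty bins. The main theorem of Li, Li and Zhang (NeurIPS 2019) gives six formulas for the variances of four such schemes. In this paper, we derive all six from one identity, by a short and self-contained argument. Each sample selects one element of the union of the two sets, and the variance depends on the scheme only through the chance that two samples select the same element. Given the non-empty bins, this chance takes only two values. Four of the formulas are obtained exactly as published. The other two, as printed, place a factor outside an expectation to which it belongs. We prove their corrected form and show by example that the correction is necessary.

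## 1 Introduction

The Jaccard similarity of two non-empty sets $S,T\subseteq\Omega=\{1,\dots,D\}$ is

$$J=\frac{a}{f},\qquad a=|S\cap T|,\quad f=|S\cup T|. \tag{1}$$

Hashing methods store $M$ samples $h_1,\dots,h_M$ per set and estimate $J$ by

$$\hat J^M=\frac1M\sum_{j=1}^M C_j,\qquad C_j=1\{h_j(S)=h_j(T)\}. \tag{2}$$

We write $\tilde J=\frac{a-1}{f-1}$ and assume $f\ge2$, since $f=1$ forces $S=T$ and $\hat J^M=1$.

The work of [5] studied four ways to produce the samples from one permutation with $K$ bins, named **Rs**, **RsRe**, **Den** and **DenRe**. Theorem 1 of [5] gives their exact variances for all $M$ and $K$, and implies that re-randomization (**Re**) never increases the variance. This is the theorem we prove.

### 1.1 The Existing Proofs

The proof in [5] follows the method of [11], which also underlies the variance formula of [9] and the later derivation in [7]. Each $C_j$ is split into an empty-bin part and a non-empty-bin part. The square of the sum is expanded into four kinds of terms, which are evaluated using earlier results on collision probabilities in non-empty bins [6]. In [5], this is done separately for **Rs**, for **RsRe**, for **Den** with $M\le K$, and for **Den** with $M>K$, where a third family of indicators is added.

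### 1.2 Tracking Elements Instead of Bins

Our proof has two steps, both common to all four schemes and all $M$.

1. ***When do the hash values collide?*** Fix the permuted union. Each sample then selects an element of it without regard to which elements lie in the intersection, and the intersection is a uniformly random subset. This gives every moment we need, with no reference to bins.
2. ***When do two samples select the same element?*** This never happens if both use their own bins. For every other pair it happens with one and the same probability.

Summing over pairs proves the theorem. The splitting of indicators, the imported collision probabilities and the scheme-by-scheme expansions are no longer needed.

Several ingredients come from earlier work. Looking at the first element of the union is the classical argument of [1, 2]. The alternative between $J$ and $J\tilde J$ appears in [11] for equal or distinct bins, and in [5] for two re-hashes of one bin. Here it is proved once, for arbitrary pairs of samples. Conditioning on the positions of the union was recently used in [4] for a different algorithm, C-MinHash.

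## 2 Background: Densification as Minwise Hashing

Minwise hashing [1, 2] records the first element of a set in a random order. One permutation hashing [6] applies a uniformly random permutation $\pi$ to $\Omega$, cuts $\Omega$ into $K$ consecutive bins of integer size $d=D/K$, and records the first element of $\pi(S)$ in each bin. Empty bins borrow from their neighbors in [10, 11] and from randomly probed bins in [9]. Further rules, which we do not consider, appear in [3, 8].

In each scheme of [5], a sample scans the bins until it finds one that meets $\pi(S)$, and then scans that bin. Thus

$$h_j(S)=\text{the first element of }\pi(S)\text{ in a total order }\prec_j\text{ on }\Omega. \tag{3}$$

The orders $\prec_1,\dots,\prec_M$ are shared by all sets, and are independent of one another and of $\pi$. Each lists the bins one after another, as follows.

1. **Rs**: The bins come in uniformly random order, and each bin is read in increasing order.
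2. **RsRe**: The bins come in uniformly random order, and each bin is read in a fresh uniformly random order.
3. **Den**: As in **Rs**, except that for $j\le K$, bin $j$ is moved to the front of $\prec_j$.
4. **DenRe**: As in **RsRe**, except that for $j\le K$, bin $j$ is moved to the front of $\prec_j$ and read in increasing order.

This is the model analyzed in the supplement of [5]. Each empty bin searches independently, as in [9] with ideal hash functions, and samples with $j>K$ act as additional empty bins. Storing the bin and the rank within it, in place of the element, gives the same collisions.

## 3 The Variances of the Four Estimators

Let $V=\pi(S\cup T)$, and let $f_b$ be the number of elements of $V$ in bin $b$. Let $I=\{b:f_b>0\}$ be the set of non-empty bins, and put $m=|I|$. For $M\le K$, let $N^M_{emp}$ be the number of empty bins among the first $M$, so that $m=K-N^K_{emp}$.

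### 3.1 Theoretical Results

The first lemma recovers the constant $\tilde E_0(m)$ of [5, Lemma 1], by the same count. Let $H(k,s|d)$ be the number of $s$-element subsets of the union of $k$ given bins that meet all $k$ of them.

**Lemma 1.** *We have $H(0,s|d)=1\{s=0\}$ and $H(k,s|d)=\sum_{t=1}^d\binom dt H(k-1,s-t|d)$. For every $b\in I$,*

$$\mathbb E\Big[\frac1{f_b}\,\Big|\,I\Big]=\tilde E_0(m)\triangleq\sum_{t=1}^d\frac1t\,\frac{\binom dt H(m-1,f-t|d)}{H(m,f|d)}.$$

We use the index $r=1$ for **Rs** and **Den**, and $r=2$ for **RsRe** and **DenRe**. Define

$$q_1(m)=\frac1m,\qquad q_2(m)=\frac{\tilde E_0(m)}m,\qquad e_r(m)=q_r(m)J+(1-q_r(m))J\tilde J.$$

Then $E_r=\mathbb E[e_r(m)]$, $r=1,2$, are the constants $E_1,E_2$ of [5].

The next two lemmas are the two steps of Section 1.2. Let $X_j$ be the first element of $V$ in the order $\prec_j$.

**Lemma 2.** *Given $V$ and all the orders, $C_j$ has mean $J$, and $C_iC_j$ has mean $J$ if $X_i=X_j$ and mean $J\tilde J$ otherwise.*

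Call sample $j$ *direct* if the scheme is **Den** or **DenRe** and $j\in I$, that is, if its own bin exists and is non-empty. The set of direct samples is determined by $I$.

**Lemma 3.** *For $i\ne j$,*

$$\mathbf{Pr}(X_i=X_j\mid I)=\begin{cases}0&\text{if $i$ and $j$ are both direct,}\\ q_r(m)&\text{otherwise.}\end{cases}$$

Together they give the main theorem.

**Theorem 1** ([5, Theorem 1], with Eq. (5) corrected)**.** *All four estimators are unbiased. For every $M$,*

$$Var\big(\hat J^M_{Rs}\big)=\frac JM+\frac{M-1}ME_1-J^2. \tag{4}$$

*If $M\le K$, then, with $N=N^M_{emp}$,*

$$Var\big(\hat J^M_{Den}\big)=\frac JM+\frac{\mathbb E[(M-N)(M-N-1)]\,J\tilde J}{M^2}+\frac{\mathbb E[N(2M-N-1)\,e_1(m)]}{M^2}-J^2. \tag{5}$$

*If $M>K$, then*

$$Var\big(\hat J^M_{Den}\big)=\frac{K^2\big(Var(\hat J^K_{Den})+J^2\big)+(M-K)(M+K-1)E_1+(M-K)J}{M^2}-J^2. \tag{6}$$

*The same three formulas hold with $Rs$, $Den$, $e_1$, $E_1$ replaced by $RsRe$, $DenRe$, $e_2$, $E_2$.*

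Eqs. (4) and (6) are exactly as in [5]. In Eq. (5), [5] prints $\mathbb E[N(2M-N-1)]\,E_r$ in place of $\mathbb E[N(2M-N-1)\,e_r(m)]$. Since $N$ and $m$ are dependent, these differ, and Section 3.2 shows that the printed version is false. Eq. (5) is presumably what was intended: for $M=K$, both [9, Theorem 2] and the derivation in [7] keep the factor inside the expectation.

Although Eq. (5) involves both $N$ and $m$, it can be evaluated from the distribution of $m$ alone, which is $\mathbf{Pr}(m=k)=\binom Kk H(k,f|d)/\binom Df$.

**Corollary 1.** *Let $K\ge2$ and $L=\min(M,K)$. Then*

$$Var\big(\hat J^M_{Den}\big)=Var\big(\hat J^M_{Rs}\big)-\frac{(J-J\tilde J)\,L(L-1)}{M^2K(K-1)}\,\mathbb E[m(m-1)q_1(m)],$$

*and likewise for $DenRe$ and $RsRe$ with $q_2$. Moreover, for all $K$ and $M$,*

$$Var\big(\hat J^M_{DenRe}\big)\le Var\big(\hat J^M_{Den}\big)\le Var\big(\hat J^M_{Rs}\big),\qquad Var\big(\hat J^M_{DenRe}\big)\le Var\big(\hat J^M_{RsRe}\big)\le Var\big(\hat J^M_{Rs}\big).$$

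All proofs are given in Appendix A.

### 3.2 Sanity Check: An Example Computed by Hand

Take $D=6$, $K=M=2$, $S=\{1,2\}$ and $T=\{1,3\}$, so that $J=1/3$ and $\tilde J=0$. Of the 20 possible sets $V$, two lie in a single bin, so $\mathbf{Pr}(m=1)=1/10$.

If $m=2$, both **Den** and **DenRe** select two distinct elements of $V$. The estimate is $1/2$ with probability $2/3$ and $0$ otherwise, with variance $1/18$. If $m=1$, **Den** repeats one Bernoulli$(1/3)$ variable (variance $2/9$), while **DenRe** averages two independent ones (variance $1/9$). The conditional mean is always $1/3$, so

$$Var\big(\hat J^2_{Den}\big)=\frac9{10}\cdot\frac1{18}+\frac1{10}\cdot\frac29=\frac{13}{180},\qquad Var\big(\hat J^2_{DenRe}\big)=\frac9{10}\cdot\frac1{18}+\frac1{10}\cdot\frac19=\frac{11}{180}.$$

Eq. (5) reads $\frac1{18}+\frac1{20}e_r(1)$, with $e_1(1)=\frac13$ and $e_2(1)=\frac19$. This matches both values.

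The printed formula reads $\frac1{18}+\frac1{20}E_r$. Here $e_1(2)=\frac16$ and $e_2(2)=\frac18$, so $E_1=\frac{11}{60}\ne\frac13$ and $E_2=\frac{89}{720}\neq\frac19$. It therefore fails for both schemes.

## 4 Conclusion

The variance theorem of [5] reduces to counting the pairs of samples that select the same element of the union. Densification rules out such a repeat between two direct samples, and re-randomization multiplies its probability for every other pair by $\tilde E_0(m)\le1$. **DenRe** does both, which is why it has the smallest variance of the four schemes. Lemma 2 holds for any orders independent of $\pi$, so the same reduction is available for other schemes of the form (3).

## A Proofs

### A.1 Proof of Lemma 1

Of the sets counted by $H(k,s|d)$, exactly $\binom dt H(k-1,s-t|d)$ have $t\ge1$ elements in a specified bin. Summing over $t$ gives the recursion. Given $I$, the set $V$ is uniform among the $H(m,f|d)$ sets of size $f$ that meet exactly the bins in $I$. The same count, with $(k,s)=(m,f)$, therefore gives the expectation. $\square$

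### A.2 Proof of Lemma 2

Let $W=\pi(S\cap T)$. If $X_j\in W$, then $X_j$ is the first element of both $\pi(S)$ and $\pi(T)$. Otherwise it is the first element of one and is absent from the other. Hence $C_j=1\{X_j\in W\}$.

Given $V$ and the orders, all the $X_j$ are fixed, while $\pi$ restricts to a uniformly random bijection from $S\cup T$ to $V$. So $W$ is a uniformly random $a$-element subset of $V$. It contains one given element with probability $a/f=J$, and two given distinct elements with probability $\frac{a(a-1)}{f(f-1)}=J\tilde J$. $\square$

### A.3 Proof of Lemma 3

Two direct samples select from different bins, so their selections differ.

Otherwise, assume by symmetry that $j$ is not direct. Condition on $V$ and $\prec_i$, which fixes $X_i$ and its bin $b$. No non-empty bin has been moved to the front of $\prec_j$, so $X_j$ falls in bin $b$ with probability $1/m$.

If $r=1$, then on this event $X_i$ and $X_j$ are both the smallest element of $V$ in bin $b$. The probability that $X_i=X_j$ is thus $1/m$.

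If $r=2$, then on this event $X_j$ is uniform among the $f_b$ elements of $V$ in bin $b$. The probability that $X_i=X_j$ is thus $1/(mf_b)$. The bin $b$ is determined by $I$ and $\prec_i$, and $\prec_i$ is independent of $V$. Averaging over $V$ with $I$ and $\prec_i$ fixed gives $\tilde E_0(m)/m$, by Lemma 1. $\square$

### A.4 Proof of Theorem 1

By Lemma 2, $\mathbb E[C_j]=\mathbb E[C_j^2]=J$, so the estimators are unbiased. Let $n$ be the number of direct samples. By Lemmas 2 and 3, $\mathbb E[C_iC_j\mid I]$ equals $J\tilde J$ for the $n(n-1)$ ordered pairs of distinct direct samples, and equals $e_r(m)$ for all other pairs $i\ne j$. Hence, for every scheme and every $M$,

$$M^2\big(Var(\hat J^M)+J^2\big)=MJ+\mathbb E\Big[n(n-1)J\tilde J+\big(M(M-1)-n(n-1)\big)e_r(m)\Big]. \tag{7}$$

It remains to substitute the value of $n$.

- For **Rs** and **RsRe**, $n=0$. This gives Eq. (4).
- For **Den** and **DenRe** with $M\le K$, $n=M-N$, and $M(M-1)-n(n-1)=N(2M-N-1)$. This gives Eq. (5).
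- For **Den** and **DenRe** with $M\ge K$, $n=m$ does not depend on $M$. The right side of Eq. (7) thus exceeds its value at $M=K$ by $(M-K)J+(M-K)(M+K-1)E_r$. This gives Eq. (6). $\square$

### A.5 Proof of Corollary 1

The right side of Eq. (7) equals

$$MJ+M(M-1)E_r-(J-J\tilde J)\,\mathbb E[n(n-1)q_r(m)].$$

For **Den** and **DenRe**, $n=|I\cap\{1,\dots,L\}|$. Given $m$, the set $I$ is a uniformly random set of $m$ bins, so for $K\ge2$,

$$\mathbb E[n(n-1)\mid m]=L(L-1)\frac{m(m-1)}{K(K-1)}.$$

This proves the formula.

Since $J-J\tilde J=J\frac{f-a}{f-1}\ge0$, the first display shows that passing from **Rs** to **Den**, or from **RsRe** to **DenRe**, cannot increase the variance. Finally, $\tilde E_0(m)\le1$ gives $e_2(m)\le e_1(m)$, and the coefficient of $e_r(m)$ in Eq. (7) is nonnegative. So re-randomization cannot increase the variance either. $\square$
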